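\documentclass[twocolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{Real-Time Scheduling by Reduction\\ to Uniprocessor: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduction to uniprocessor schedules fixed-utilization tasks by alternately packing them into EDF servers and passing to dual tasks. A short, self-contained proof is given that, for any packing, tasks of total utilization at most $m$ meet their deadlines on $m$ identical processors, provided that each server keeps all the deadlines of its clients, as in the RUN algorithm. The original preprint lets servers skip the deadlines of completed jobs. A system of nine periodic tasks shows that the theorem is false under that rule.
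\end{abstract}

\section{Introduction}

\subsection{Motivation}

Periodic tasks with implicit deadlines can be scheduled on $m$ processors whenever no utilization exceeds one and their sum does not exceed $m$. Regnier, Lima and Massa \cite{RLM} proposed to find such a schedule using only the uniprocessor policy Earliest Deadline First (EDF). With Levin and Brandt, they developed the method into the RUN algorithm \cite{RUN,RUNj}, which needs few preemptions.

Their smallest example has three tasks of utilization $2/3$ on two processors. One task must rest at each instant, and each must rest for a third of the time. The rests can therefore be treated as three \emph{dual} tasks of utilization $1/3$ and scheduled by EDF on one virtual processor. Larger systems are first packed into servers, the servers are replaced by their duals, and the two steps are repeated.

The delicate point is that a server does not choose when it runs. Its clients must meet their deadlines in whatever time its dual leaves free. The earlier proofs first treat a server that owns a processor. They then transfer the result to other servers through an auxiliary task system, built by rescaling \cite{RLM} or by adding a task that fills the slack \cite{RUN,RUNj}.

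\subsection{Contribution}

We prove that the reduction terminates and gives a feasible schedule for every set of fixed-utilization tasks of total utilization at most $m$, for every packing and every way of breaking ties. Utilizations may be irrational and tasks need not be periodic. No outside result is used, not even the optimality of EDF. There are two simplifications.
\begin{itemize}
\item All servers are handled by one inequality: at each deadline of a server, the work still due by a later deadline is at most the time that the server will receive until then. No auxiliary system is built and no schedules are compared.
\item The reduction is continued until no task is left. One induction, starting from the empty set, gives both the deadlines and the number of processors. The system is never split into proper subsystems, and the uniprocessor case needs no argument of its own.
\end{itemize}

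Our servers keep every deadline of their clients. This option is mentioned in \cite[Section III-B]{RLM} and is the one adopted in RUN. Definition III.2 of \cite{RLM} instead omits the deadlines of jobs that are already complete. We do not prove the theorem for that definition, because it is then false (Proposition~\ref{prop:skip}).

\subsection{Structure}

Section~\ref{sec:model} fixes the model. The proof occupies Section~\ref{sec:servers}, on a single server, and Section~\ref{sec:virtual}, on the reduction. Section~\ref{sec:assess} gives the counterexample, which the proof does not use. Section~\ref{sec:related} compares the proof with earlier work, and Section~\ref{sec:concl} concludes.

\section{System Model and Notation}\label{sec:model}

\subsection{Fixed-Utilization Tasks}

\begin{definition}[Task]
A task $\tau$ has a utilization $\mu(\tau)\in(0,1]$ and a deadline set $\Lambda(\tau)=\{0=d_0<d_1<\cdots\}$, with $d_j\to\infty$. The intervals $[d_j,d_{j+1})$ are its windows. For each window $[r,d)$ it has one job, with release time $r$, deadline $d$ and execution requirement $\mu(\tau)(d-r)$.
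\end{definition}

A periodic task is one whose windows have equal lengths. Task sets are finite, and $\mu(\T)$ is the sum of the utilizations in $\T$.

\subsection{Fully Utilized System}\label{sec:full}

It suffices to treat $\mu(\T)=m$, since a smaller total can be raised to $m$ with dummy tasks. Likewise, a task that starts at time $s>0$ is given a dummy job with window $[0,s)$. A processor assigned to dummy work stays idle.

\subsection{Global Scheduling}

A schedule says which tasks run at each instant. Schedules are right-continuous step functions, with finitely many changes in any bounded interval. A job is \emph{pending} at $t$ if it is released at or before $t$ and has received less than its requirement before $t$. Only pending jobs are executed, and a task executes one job at a time. Preemption and migration are free. Thus a schedule is \emph{feasible on $m$ processors} if all jobs complete by their deadlines and at most $m$ tasks run at any instant.

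\begin{definition}[Exact Task]
Let $W_\tau(t)$ be the time for which $\tau$ runs in $[0,t)$. The task $\tau$ is exact if
\[
W_\tau(d)=\mu(\tau)\,d\qquad\text{for all } d\in\Lambda(\tau).
\]
\end{definition}

Equivalently, $\tau$ runs for $\mu(\tau)(d-r)$ time units in each window $[r,d)$. In particular, a task that meets all its deadlines is exact.

\section{Servers}\label{sec:servers}

\subsection{Server Model}

\begin{definition}[EDF Server]\label{def:server}
Let $\Gamma$ be a nonempty task set with $\mu(\Gamma)\le1$. The server with clients $\Gamma$ is the task $S$ with
\[
\mu(S)=\mu(\Gamma),\qquad \Lambda(S)=\bigcup_{\tau\in\Gamma}\Lambda(\tau).
\]
Whenever $S$ runs, it executes a pending client job of earliest deadline, if there is one. Clients run at no other time. If $\mu(S)=1$, then $S$ is a unit server.
\end{definition}

The job is chosen, with ties broken arbitrarily, when $S$ resumes or a client job is released or completed. The clients' schedule is therefore again a step function. By the choice of $\Lambda(S)$, \emph{no client release or deadline lies strictly inside a window of $S$}.

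\subsection{Predictability of an EDF Server}

The next theorem makes no assumption on where a server's running time falls within its windows.

\begin{theorem}\label{thm:server}
If a server $S$ is exact, then
\begin{enumerate}
\item[(i)] whenever $S$ runs, exactly one of its clients runs;
\item[(ii)] every client job completes by its deadline.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Write $u=\mu(S)$.

(i) Suppose that $S$ runs at time $t$, in its window $[a,b)$. The jobs that each client has released by time $t$ have windows covering $[0,b)$, so the total work released is at least $ub$. The work done is at most $W_S(t)<W_S(b)=ub$. Hence some client job is pending.

(ii) Fix $d\in\Lambda(S)$, and call a client job \emph{urgent} if its deadline is at most $d$. Let $R(t)$ be the work left at time $t$ in all urgent jobs, released or not. We show by induction over the deadlines $b\le d$ of $S$ that
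\begin{equation}\label{eq:inv}
R(b)\le u\,(d-b).
\end{equation}
Taking $b=d$ then gives $R(d)=0$, as required.

Suppose that all urgent jobs released before $b$ are complete at $b$, as is the case for $b=0$. The remaining urgent jobs of a client $\tau$ have disjoint windows inside $[b,d)$, so they require at most $\mu(\tau)(d-b)$. Summing over the clients gives \eqref{eq:inv}.

Otherwise, some urgent job released before $b$ is incomplete at $b$. Let $[a,b)$ be the window of $S$ ending at $b$. That job was released at or before $a$, so it is pending throughout $[a,b)$. EDF therefore spends all the time of $S$ in this window on urgent jobs, and
\[
R(b)=R(a)-u(b-a)\le u(d-b)
\]
by the induction hypothesis.
\end{IEEEproof}

\section{Virtual Scheduling}\label{sec:virtual}

\subsection{Dual and Packing Operations}

Both operations are taken from \cite{RLM}.

\begin{definition}[Dual]
The dual of a non-unit server $S$ is the task $S^*$ with $\mu(S^*)=1-\mu(S)$ and $\Lambda(S^*)=\Lambda(S)$. A unit server has no dual.
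\end{definition}

\begin{definition}[Packing]
A packing $\pi(\T)$ is a set of servers whose client sets partition $\T$, such that $\mu(S)+\mu(S')>1$ for any two distinct servers $S,S'\in\pi(\T)$.
\end{definition}

A packing exists: start with one task per group and merge two groups as long as some two fit together. Whenever a set is packed below, any packing may be chosen.

\subsection{Reduction Operation}

\begin{definition}[Reduction]
The reduction $\psi(\T)$ is the set of duals of the non-unit servers of $\pi(\T)$. Level $i$ is the set $\psi^i(\T)$ obtained by $i$ successive reductions.
\end{definition}

Thus $\psi(\T)$ is empty precisely when $\pi(\T)$ contains only unit servers. Summing $1-\mu(S)$ over all the servers, unit or not, gives
\begin{equation}\label{eq:count}
\mu(\psi(\T))=|\pi(\T)|-\mu(\T).
\end{equation}

\begin{lemma}[Convergence]\label{lem:conv}
If $\mu(\T)$ is an integer, then $\psi^p(\T)$ is empty for some $p$.
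\end{lemma}

\begin{IEEEproof}
Let $n_i$ be the size of level $i\ge1$. Any two tasks of this level are duals of servers whose utilizations sum to more than one, so their own sum is less than one. Hence the next packing has at most one server with a single client, and
\begin{equation}\label{eq:half}
n_{i+1}\le (n_i+1)/2 .
\end{equation}
It follows that $n_p\le1$ for some $p\ge1$. Level $p$ has integer utilization by \eqref{eq:count}, and a single dual does not. So $n_p=0$.
\end{IEEEproof}

\subsection{Reduction Correctness}

By Lemma~\ref{lem:conv}, the scheduling rules of \cite{RLM} can be written as a recursion.

\begin{definition}[Reduction Schedule]
Let $\mu(\T)$ be an integer. If $\T$ is empty, nothing runs. Otherwise, take the reduction schedule of $\psi(\T)$. Each server of $\pi(\T)$ runs at all times except when its dual runs, and schedules its clients as in Definition~\ref{def:server}.
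\end{definition}

A unit server always runs, so its clients are scheduled by ordinary uniprocessor EDF. The rules can be applied on-line, because the next deadline of a server is the earliest of the next deadlines of its clients.

\begin{theorem}[Reduction]\label{thm:main}
Let $\mu(\T)=m$ be an integer, and let servers be as in Definition~\ref{def:server}. For any choice of packings, the reduction schedule of $\T$ meets all deadlines and runs exactly $m$ tasks of $\T$ at every instant. In particular, it is feasible on $m$ processors.
\end{theorem}

\begin{IEEEproof}
We use induction on the number of nonempty levels. If $\T$ is empty, then $m=0$ and the claim holds.

Otherwise let $k=|\pi(\T)|$. By \eqref{eq:count}, $\psi(\T)$ has integer utilization $k-m$. By the induction hypothesis, all the duals are exact and $k-m$ of them run at every instant. Hence exactly $m$ of the $k$ servers run at every instant.

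Each server $S$ is exact. This is clear for a unit server, and for any other server and $d\in\Lambda(S)$,
\[
W_S(d)=d-W_{S^*}(d)=d-(1-\mu(S))\,d=\mu(S)\,d .
\]
By Theorem~\ref{thm:server}, each of the $m$ running servers runs exactly one task of $\T$, and every job of $\T$ meets its deadline.
\end{IEEEproof}

\subsection{Consequences}

The other conclusions of \cite{RLM} about the reduction follow at once, again for the servers of Definition~\ref{def:server}.

\emph{Equivalence.} Theorem IV.3 of \cite{RLM} concerns a set that reduces to one unit server. It says that the multiprocessor schedule is feasible if and only if the final uniprocessor schedule is. Theorem~\ref{thm:main}, applied to $\T$ and to its last nonempty level, shows that both are feasible.

\emph{Optimality.} By Section~\ref{sec:full}, every set with $\mu(\T)\le m$ is scheduled feasibly. If window lengths are bounded, as for periodic tasks, the work due by time $t$ is $\mu(\T)t-O(1)$. Then $\mu(\T)\le m$ is also necessary, and the algorithm is optimal.

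\emph{Cost.} Let $|\T|=n$ and $\mu(\T)=m\ge1$. The servers of $\pi(\T)$ have average utilization above $1/2$, so $n_1<2m$. By \eqref{eq:half}, $n_i-1$ is at least halved at each step. Hence there are $O(1+\log m)$ nonempty levels, of total size $O(n)$. If packing $n$ tasks takes time $f(n)\ge n$, with $f(n)/n$ nondecreasing, the whole reduction takes time $O(f(n))$.

\subsection{Illustration}

Take five tasks of utilization $3/5$, as in \cite{RLM}. They occupy five servers, and level $1$ has five duals of utilization $2/5$. These pack into three servers of utilizations $4/5$, $4/5$ and $2/5$. Level $2$ has utilizations $1/5$, $1/5$ and $3/5$ and packs into one unit server, so level $3$ is empty. The induction counts $1-0=1$ running task at level $2$, then $3-1=2$ at level $1$, and finally $5-2=3$ real tasks.

\section{Assessment of Deadline Skipping}\label{sec:assess}

Under Definition III.2 of \cite{RLM}, a server window that opens at $t$ ends at the earliest later deadline of a client job, released or not, that is incomplete at $t$. Call this the \emph{skipping rule}. It allows a client to release a job strictly inside a server window, when most of the server's time may already be spent.

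\begin{proposition}\label{prop:skip}
There are nine periodic tasks of total utilization $6$ whose reduction schedule under the skipping rule misses a deadline, for every packing and every way of breaking ties.
\end{proposition}

\begin{IEEEproof}
Take the following tasks, all starting at time $0$.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $\tau_1$ & $\tau_2$ & $\tau_3$ & $\tau_4,\dots,\tau_9$\\
\hline
Utilization & $0.12$ & $0.12$ & $0.06$ & $0.95$\\
Period & $3$ & $5$ & $15$ & $8$\\
Requirement & $0.36$ & $0.6$ & $0.9$ & $7.6$\\
\hline
\end{tabular}
\end{center}
The packing is forced. Each of $\tau_4,\dots,\tau_9$ is alone, and $\tau_1,\tau_2,\tau_3$ share a server $S$ of utilization $0.3$. The seven duals have total utilization $1$, so they must form one unit server. The six small duals together have $2.4$ units of work due at time $8$, and their next deadline is $16$.

The first window of $S$ is $[0,3)$. EDF runs $S^*$ in $[0,2.1)$. Then $S$ runs in $[2.1,3)$, giving $0.36$ to $\tau_1$ and $0.54$ to $\tau_2$.

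The job of $\tau_2$ is incomplete, so the second window is $[3,5)$. Here $S^*$ runs in $[3,4.4)$. Then $S$ runs in $[4.4,5)$, giving $0.06$ to $\tau_2$, $0.36$ to $\tau_1$ and $0.18$ to $\tau_3$.

The job of $\tau_1$ due at $6$ is now complete. Its deadline is skipped, and the third window is $[5,9)$. The small duals have so far received $0.9+0.6=1.5$ units. Their remaining $0.9$ units are due at $8$ and run in $[5,5.9)$. Then $S^*$ runs its $2.8$ units in $[5.9,8.7)$. Thus $S$ runs for only $0.3$ units in $[6,9)$, while the job of $\tau_1$ with this window requires $0.36$.
\end{IEEEproof}

In this example the virtual uniprocessor schedule is feasible, being EDF at utilization $1$. Moreover, $S$ receives its full time in each of the three windows, and its clients use all of it. So Theorems III.1 and IV.3 of \cite{RLM} fail under the skipping rule. RUN keeps all client deadlines and is not affected.

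\section{Related Work}\label{sec:related}

Earlier optimal algorithms keep every task close to its proportional share, at each time quantum \cite{Pfair} or at each deadline in the system \cite{DPFair}. In the terms of \cite{Pfair}, an exact task is one whose lag is zero at its own deadlines. The use of duals for $m+1$ tasks is credited in \cite{RLM} to Levin et al.\ \cite{SnS}. The algorithm studied here, the processor count for a dual schedule and the halving behind Lemma~\ref{lem:conv} are all from \cite{RLM}.

In \cite{RLM}, the server theorem is derived from a scaling lemma and an adaptation of the first-missed-deadline argument of Liu and Layland \cite{LL}. A duality theorem, a convergence theorem that sets unit servers aside, and a reduction theorem for proper sets follow.

The closest work, and the simplest earlier proof known to us, is that of RUN \cite{RUN,RUNj}, which we summarize from memory. For a unit server it invokes the processor-demand criterion for feasibility (see \cite{BRH}) and the optimality of EDF. For any other server it adds a slack-filling task, applies the unit case, and rearranges the added task within each window to match the times when the server does not run. It then proves a duality theorem and applies it along the reduction tree of each proper subsystem. Here \eqref{eq:inv} replaces the two imported theorems, the added task and the rearrangement. Counting unit servers in \eqref{eq:count} removes the need for proper subsystems. The RUN papers also bound the average number of preemptions per job by $O(\log m)$, a separate result that is not reproved here.

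The first case of \eqref{eq:inv} is the familiar bound on the demand in an interval \cite{LL,BRH}, and the second uses the basic observation behind busy-interval arguments for EDF. The idea that a server can imitate a slower processor when its deadlines follow the releases of its clients goes back to Deng, Liu and Sun \cite{DLS}. What this paper adds is the direct proof assembled from these observations, and the counterexample of Section~\ref{sec:assess}.

\section{Conclusion}\label{sec:concl}

When servers keep all the deadlines of their clients, reduction to uniprocessor is correct because exactness passes from a dual to its server and from a server to its clients. The first step is a subtraction, and the second is inequality \eqref{eq:inv}. The second step can fail if the deadlines of completed jobs are dropped, so a variant that saves preemptions by omitting server deadlines needs a stronger test than completion alone.

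\end{document}
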